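# A Short Proof of the Sampling Guarantee for Influence Maximization Under Network Uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the main theorem of Eshghi, Maghsudi, Restocchi, Stein and Tassiulas on influence maximization in a partially visible network. It states that greedy selection on prescribed numbers of independent reverse reachable sets is $(1-\frac1e-\epsilon)$-optimal with high probability. We give a short proof, with the printed constants, for all $\epsilon\le\frac35(1-\frac1e)\approx0.379$. The proof applies Markov's inequality once, and it needs only one of the theorem's two sampling conditions. The restriction on $\epsilon$ cannot be removed: for every larger $\epsilon<1-\frac1e$, the printed statement is false for some value of its auxiliary parameter. The same proof gives a replacement sample size that is valid for all $0<\epsilon<1-\frac1e$.**

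*Keywords*: Influence Maximization, Partial Visibility, Reverse Reachable Sets, Greedy Algorithm.

## I. Introduction

Influence maximization (IM) asks for $k$ seed nodes from which a message is expected to spread furthest [2]. Eshghi et al. [1] study the case in which the seeds must lie in a visible subgraph, while the hidden remainder is one of $M$ candidates with known probabilities. Their algorithm draws reverse reachable (RR) sets from each candidate and covers them greedily. Their main result, [1, Theorem 2], specifies how many RR sets suffice.

The argument in [1] controls two errors separately: underestimating the optimal seed set, and overestimating a poor one. It divides the accuracy and the failure probability between them, applies a martingale tail bound to each, and optimizes the allocation of samples.

We replace these steps with one comparison. To each seed set we attach a product with one factor per RR set. The product is always at least $1$ for the greedy set, and it has small expectation for each fixed poor set. Markov's inequality then finishes the proof. No martingale, concentration theorem or allocation problem is needed.

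For sample sizes fixed in advance, this proves the theorem of [1] as printed whenever $\epsilon\le\frac35(1-\frac1e)$ (Theorem 2). Beyond that point the printed statement has counterexamples (Proposition 1), so we supply a sample size that works for all $0<\epsilon<1-\frac1e$ (Corollary 1).

## II. Related Work

### A. Classical Setting

Kempe et al. [2] brought the greedy analysis of Nemhauser et al. [3] to IM, and Borgs et al. [4] introduced RR sets. TIM [5] shows that all seed sets are estimated accurately at once. IMM [6] obtains better constants through the two-error argument described above. Its guarantee at a fixed sample size is the closest precursor of our result; see Chen [7] for why that qualification matters. The short recent proofs of Seddighin [8, §4] and Zhang [9, Theorem 3.7] again use two-sided concentration for all seed sets. They concern a single network and have larger constants than those in [1].

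Our tools also have precedents. Lemma 1 combines the usual $1-\frac1e$ recurrence [3] with the observation that every greedy step gains at least $1/k$ of the part of the optimum that is never covered. Other refinements of the greedy analysis appear in [10], [11], and we claim no priority for the inequality itself. The product in Lemma 2 is a form of Chernoff's exponential-moment method, written with linear factors as in testing by betting [12]. Our contribution is to match the factors to the greedy inequality, so that the two errors never have to be separated.

### B. Partial Information Setting

The model, the weighted estimator and the algorithm below come from [1], as does the idea of sampling each candidate in proportion to its probability. That paper also notes that the problem is NP-hard because it contains ordinary IM. Our proofs use none of its lemmas.

## III. System Model

### A. Information Structure

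The network has $n$ nodes, and seeds are taken from a visible subset $V_v$, where $1\le k\le|V_v|$. The full network is $G_i$ with probability $q_i>0$, for $i=1,\dots,M$. Throughout, $c:=1-\frac1e$ and logarithms are natural.

### B. Influence Model

In both the independent cascade and the weighted cascade model, each edge is live independently with a specified probability. The spread $I(S)$ counts the nodes reachable from $S$ along live edges, including $S$ itself. Put

$$p_i(S):=\mathbb E[I(S)\mid G_i]/n,\qquad p(S):=\sum_i q_i\,p_i(S).$$

A random RR set of $G_i$ consists of the nodes that reach a uniformly random root along live edges. It meets $S$ exactly when $S$ reaches the root, which has probability $p_i(S)$.

### C. Problem Statement

Fix a $k$-set $O\subseteq V_v$ that maximizes $p$. Write $p^\circ:=p(O)$ and $p_i^\circ:=p_i(O)$. A $k$-set $S\subseteq V_v$ is *poor* if $p(S)<(c-\epsilon)p^\circ$.

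**Algorithm 1** [1]. Given fixed positive integers $\theta_1,\dots,\theta_M$:

1. Draw $\theta_i$ RR sets from each $G_i$, all independently, and give each the weight $q_i/\theta_i$.
2. Let $F(S)$ be the total weight of the RR sets that meet $S$. Starting from the empty set, add $k$ times a new node of $V_v$ that increases $F$ most, with ties broken arbitrarily.
3. Return the resulting set $S^g$.

**Statement** ([1, Theorem 2]). *Let $\epsilon>c\epsilon_1>0$, $\delta_1,\delta_2\in(0,1)$ and $\delta=\delta_1+\delta_2$. Define*

$$\theta_i^*:=\frac{\sum_j q_j^2p_j^\circ(1-p_j^\circ)}{\sum_j q_j^2(p_j^\circ)^2}\cdot\frac{\log(1/\delta_1)}{\epsilon_1^2}\cdot\frac{q_i\sqrt{p_i^\circ(1-p_i^\circ)}}{\sum_j q_j\sqrt{p_j^\circ(1-p_j^\circ)}},$$

$$\theta':=\frac{2\log\!\big(\binom nk/\delta_2\big)\,\big[c(1-\epsilon_1)-\frac23\epsilon\big]}{(\epsilon-c\epsilon_1)^2\,p^\circ}.\tag{1}$$

*If $\theta_i>\max\{\theta_i^*,\,q_i\theta'\}$ for all $i$, then $S^g$ is poor with probability at most $\delta$.*

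For $\epsilon\ge c$ no set is poor, so we assume $0<\epsilon<c$ from now on.

## IV. Influence Maximization under Partial Visibility

We first prove a deterministic inequality for the greedy set (§IV-A), and then turn it into a bound on the failure probability (§IV-B).

### A. Greedy Selection

Let $a$, $b$ and $u$ be the total weights of the sampled RR sets that meet, respectively, both $S^g$ and $O$, only $S^g$, and only $O$. Thus $F(S^g)=a+b$ and $F(O)=a+u$. Define $g(w):=2-w+\log w$.

**Lemma 1.** *For every sample and every $w\in[\frac1e,1]$, we have $wa+b\ge g(w)\,u$.*

*Proof.* Let $S_j$ consist of the first $j$ greedy seeds. The RR sets that meet $O$ and miss $S_j$ weigh at least $\max\{F(O)-F(S_j),\,u\}$. One of the $k$ nodes of $O$ covers at least a $1/k$ share of this weight, so the next seed gains at least that much.

Let $\phi$ interpolate the values $\phi(j/k)=F(S_j)$ linearly on $[0,1]$. Since $\phi$ is nondecreasing, between breakpoints we have

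$$\phi'\ge F(O)-\phi\qquad\text{and}\qquad\phi'\ge u.$$

Put $s:=-\log w\in[0,1]$. By the first inequality, $e^t(F(O)-\phi(t))$ is nonincreasing, so $\phi(s)\ge(1-w)F(O)$. Applying the second on $[s,1]$ gives

$$a+b=\phi(1)\ge(1-w)(a+u)+(1+\log w)\,u,$$

which rearranges to the claim. □

### B. Performance Guarantees

We use Bernoulli's inequality: $(1+z)^t\le1+tz$ for $z>-1$ and $0\le t\le1$.

**Lemma 2.** *Let $T>0$ and $\theta_i\ge q_iT$ for all $i$. Suppose that $X>0$, $Y\in(0,1)$ and $w\in[\frac1e,1]$ satisfy*

$$1+X-Y\ge(1+X)^w,\qquad 1-Y\ge(1+X)^{-g(w)}.\tag{2}$$

*Then $\Pr[S^g\text{ is poor}]\le\binom nk\exp\big(-Tp^\circ\,[Y-(c-\epsilon)X]\big)$.*

*Proof.* Let $x_j^i(S)\in\{0,1\}$ indicate whether the $j$-th RR set of $G_i$ meets $S$, and define

$$W(S):=\prod_{i=1}^M\prod_{j=1}^{\theta_i}\Big(1+X\,x_j^i(S)-Y\,x_j^i(O)\Big)^{Tq_i/\theta_i}.$$

**Step 1: The greedy set.** Grouping equal factors, and then using (2) and Lemma 1,

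$$W(S^g)=\big[(1+X-Y)^a(1+X)^b(1-Y)^u\big]^T\ge(1+X)^{T(wa+b-g(w)u)}\ge1.$$

**Step 2: A fixed set.** The factors of $W(S)$ are independent, and their exponents are at most $1$. Bernoulli's inequality and $1+z\le e^z$ give

$$\mathbb E\,W(S)\le\prod_i\Big(1+\frac{Tq_i}{\theta_i}\big[Xp_i(S)-Yp_i^\circ\big]\Big)^{\theta_i}\le e^{T[Xp(S)-Yp^\circ]}.$$

**Step 3: Markov's inequality.** If $S^g$ is poor, then $\sum_{S\text{ poor}}W(S)\ge1$ by Step 1. This sum has at most $\binom nk$ terms. By Step 2, each has expectation at most $\exp(-Tp^\circ[Y-(c-\epsilon)X])$. □

It remains to substitute values for $X$, $Y$ and $w$.

**Theorem 1.** *Let $0<\epsilon<c$, $T>0$ and $\theta_i\ge q_iT$ for all $i$. Then*

$$\Pr[S^g\text{ is poor}]\le\binom nk e^{-Tp^\circ\psi(\epsilon)},\qquad\text{where }\psi(\epsilon):=\max\Big\{\epsilon^2,\ \frac45\epsilon-\frac19\Big\}.$$

*Proof.* **Step 1: The exponent $\epsilon^2$.** Take

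$$X=2\epsilon,\qquad w=\tfrac1e+\tfrac\epsilon2,\qquad Y=(1-w)X=2c\epsilon-\epsilon^2.$$

These lie in the required ranges, and $Y-(c-\epsilon)X=\epsilon^2$. The first condition in (2) is Bernoulli's inequality. For the second, $e/2>2c$ and $e^2<8$ give

$$1+\log w=\log\big(1+\tfrac{e\epsilon}2\big)\ge\tfrac{e\epsilon}2-\tfrac{e^2\epsilon^2}8\ge Y.$$

Hence $g(w)\ge1-w+Y=Y(1+X)/X$. Also $g(w)\le1$, because $\log w\le w-1$. Bernoulli's inequality now yields

$$(1+X)^{-g(w)}=\Big(1-\frac X{1+X}\Big)^{g(w)}\le1-\frac{g(w)X}{1+X}\le1-Y.$$

**Step 2: The exponent $\frac45\epsilon-\frac19$.** Take $X=0.8$, $Y=0.395$ and $w=\frac47$, so that $g(w)=\frac{10}7-\log\frac74>\frac67$. The two conditions in (2) follow from

$$1.8^4<10.5<1.405^7,\qquad 0.605^7\cdot1.8^6=0.605\cdot1.089^6>1.$$

Finally, $Y-cX>-0.111>-\frac19$, so $Y-(c-\epsilon)X>\frac45\epsilon-\frac19$. □

The first step alone gives a sample size for the whole range of $\epsilon$.

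**Corollary 1.** *Let $0<\epsilon<c$ and $0<\delta<1$. If*

$$\theta_i\ge q_i\,\frac{\log\big(\binom nk/\delta\big)}{\epsilon^2p^\circ}\quad\text{for all }i,$$

*then $S^g$ is poor with probability at most $\delta$.*

We now recover the theorem of [1] with its printed constants.

**Theorem 2.** *The Statement in §III-C holds whenever $\epsilon\le\frac35c$. In this range, the condition $\theta_i\ge q_i\theta'$ for all $i$ is sufficient on its own, and the failure probability is at most $\delta_2$.*

*Proof.* Put $A:=c-\frac23\epsilon$ and $L:=\log(\binom nk/\delta_2)$. The assumption on $\epsilon$ says that $A\ge\epsilon$. Therefore $\frac{A-c\epsilon_1}{\epsilon-c\epsilon_1}\ge\frac A\epsilon$, and (1) gives

$$\theta'p^\circ\ge\frac{2AL}{\epsilon^2}.$$

By Theorem 1 with $T=\theta'$, it suffices to show that $\epsilon^2/(2A)\le\psi(\epsilon)$.

For $\epsilon\le0.19$ this holds because $2A>1$. On $[0.19,0.38]$, which contains the rest of the range, $\epsilon^2/(2A)$ is convex in $\epsilon$. Its values at the endpoints are below $0.036$ and $0.191$, while those of $\frac45\epsilon-\frac19$ are above $0.040$ and $0.192$. □

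## V. Limits and Comparisons

### A. A Counterexample

When $\epsilon>\frac35c$, the bracket in (1) can vanish, and the sample size then no longer accounts for the number of competing seed sets.

**Proposition 1.** *Let $\frac35c<\epsilon<c$, and let $\delta_1,\delta_2>0$ satisfy $\delta_1+\delta_2<1$. There are an admissible $\epsilon_1$ and instances meeting the hypotheses of the Statement on which $\Pr[S^g\text{ is poor}]$ is arbitrarily close to $1$.*

*Proof.* Choose $\epsilon_1$ with $c\epsilon_1=c-\frac23\epsilon$. Then $0<c\epsilon_1<\epsilon$ and $\theta'=0$. Let $M=k=1$, let every node be visible, and fix an integer $d>1/(c-\epsilon)$. The network consists of a star on $d$ nodes, with edges directed outward and live with probability $1$, and $n-d$ isolated nodes. This is an instance of both cascade models. We have $p^\circ=d/n$, and every seed except the center is poor.

Fix an integer $\lambda>\log(1/\delta_1)/\epsilon_1^2$. Then $\theta_1:=\lambda n$ exceeds $\max\{\theta_1^*,\theta'\}$. Let $N_0$ count the sampled roots in the star, and let $N_1,\dots,N_m$ count those at $m$ given isolated nodes. The center can be selected only if $N_0\ge N_j$ for all $j\le m$.

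As $n\to\infty$ with $m$ fixed, these multinomial counts converge in distribution to independent Poisson variables $Z_0,Z_1,\dots,Z_m$ with means $\lambda d,\lambda,\dots,\lambda$. Writing $\Phi$ for the distribution function of $Z_1$, we obtain

$$\limsup_{n\to\infty}\Pr[S^g\text{ is not poor}]\le\mathbb E\big[\Phi(Z_0)^m\big].$$

Since $\Phi<1$ everywhere, the right side tends to $0$ as $m\to\infty$. □

The failure appears to come from an algebraic slip. Carrying out the substitution in Step 5 of the proof of [1, Lemma 3] gives the bracket $c(1-\frac13\epsilon_1)-\frac23\epsilon$, which is larger than the one in (1). For $\epsilon\le\frac35c$, Theorem 2 therefore covers that reading as well. For larger $\epsilon$ we offer Corollary 1 as the replacement, and we do not determine for which values of $\epsilon_1$ either formula remains valid.

### B. Benchmarks

For one network and $\delta=n^{-\ell}$, the IMM threshold [6], [7] is at least $2c\log(\binom nk/\delta)/(\epsilon^2p^\circ)$. Corollary 1 replaces $2c\approx1.26$ by $1$, so it also implies IMM's guarantee at a fixed sample size. With $M$ candidates, rounding up adds at most $M$ samples in total. As in [1], the threshold involves the unknown $p^\circ$, and any positive lower bound, such as $k/n$, may be used in its place.

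## VI. Conclusions and Future Work

One greedy inequality and one expectation bound prove the sampling guarantee of [1] for all $\epsilon\le\frac35(1-\frac1e)$. No larger $\epsilon<1-\frac1e$ admits the printed statement for every $\epsilon_1$, while Corollary 1 holds throughout. We chose the parameters in Theorem 1 to be easy to check, and we leave open the best constant in Corollary 1.
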